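# Statistical Limits for Approximate Stationary Points of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory aims to give approximate stationary points of $\ell_1$-regularized networks an excess risk of order $n^{-1/2}$, with only logarithmic dependence on the input dimension $d$. We determine how much of this survives the step from linear to ReLU activations. Consider Gaussian inputs, orthogonal targets, and networks close to the target, and let $r$ be the tuning parameter. We show that the worst excess risk among points with proximal-gradient residual $\tau\le r$ is, up to logarithms,
$$r+\big(\min\{1,\tau^2d\}/n\big)^{2/5}.$$
Hence, the dimension-free rate is $n^{-2/5}$, and the rate $n^{-1/2}$ requires the tolerance $n^{-1/8}d^{-1/2}$. We then consider exact stationary points that need not be close to the target. There, the worst gap between empirical and population gradients is $1/(r\sqrt n)$ up to logarithms. The smallest tuning parameter that dominates this gap is, therefore, of order $n^{-1/4}$ rather than $n^{-1/2}$.

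## 1 Introduction

Training algorithms for neural networks do not certify optimality. At best, they certify that a first-order condition nearly holds. It is thus natural to ask what such a certificate is worth statistically.

For smooth models, it is worth a lot. Stationary points of many regularized non-convex objectives are as accurate as global optima (Loh & Wainwright, 2015; Mei et al., 2018), and small gradients can already suffice (Foster et al., 2018). Taheri, Xie & Lederer (2025), henceforth TXL, bring this viewpoint to shallow networks. For linear activations, they state a risk bound of order $r+\tau$ for $\tau$-approximate stationary points, where $r\approx n^{-1/2}$. For ReLU activations, they state a bound for exact stationary points. They also assert that the calibration of $r$ (their Remark 1) and the extension to approximate points carry over.

This paper shows that the kink of the ReLU has a polynomial price in both places. The derivative of a ReLU depends only on the sign of its argument. Weights that hardly change the network can thus change which samples enter the gradient, and in high dimensions, an $\ell_1$-bound leaves room for many such weights.

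**Paper contribution.** Our three main results are:

1. We construct approximate stationary points, arbitrarily close to the target in relative terms, whose excess risk is of order $r+(\min\{1,\tau^2d\}/n)^{2/5}$ (Theorem 1).
2. We prove a matching upper bound for networks of any width (Theorem 2).
3. We show that the effective noise at exact stationary points has the sharp order $1/(r\sqrt n)$ (Theorems 3 and 4). At the tuning parameter of TXL, it can be as large as $(\log n)^{-3/2}$.

**Paper outline.** Section 2 treats approximate stationary points and Section 3 exact ones. Section 4 reviews related work, Section 5 collects technical results, and Section 6 concludes. The proofs are in the Appendix.

**Notations.** The letters $c,C$ denote positive constants that may change between occurrences. The symbols $\lesssim$ and $\tilde O$ hide a constant times a fixed power of $\log d$. Matrix $\ell_1$-norms are entrywise. We write $P_n,P$ for sample and population means and $\|\cdot\|_n,\|\cdot\|$ for the corresponding $L_2$-norms. We set
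$$\ell:=\log d,\qquad B:=\sqrt{\log n},\qquad \varepsilon:=\sqrt{\ell/n}.$$

## 2 Statistical limits for approximate stationary points

We consider networks $f_\beta(x):=\sum_{j=1}^w\gamma_j\sigma(\theta_j^\top x)$ with $\sigma(z):=\max\{z,0\}$. Here, $\beta=\operatorname{vec}(\gamma,\Theta)$, and $\theta_1,\dots,\theta_w\in\mathbb R^d$ are the rows of $\Theta$. Following TXL, we call $\beta$ *reasonable* if $\|\gamma\|_1,\|\Theta\|_1\le B$.

**Assumption 1 (Model).** The data are $y_i=f_{\beta^*}(x_i)+u_i$ for $i\le n$, with a reasonable target $\beta^*$ and independent $x_i\sim\mathcal N(0,I_d)$ and $u_i\sim\mathcal N(0,1)$. Moreover, $n\le d\le e^n$, and $n$ is sufficiently large.

Let $\operatorname{risk}_X[\beta]:=P_n(y-f_\beta)^2$ and $\operatorname{risk}[\beta]:=P(y-f_\beta)^2$. The objective is
$$\operatorname{risk}_X[\beta]+r\|\beta\|_1,\qquad r\ge r_{\rm orc}:=\nu B^3\varepsilon,\tag{1}$$
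where $\nu$ is a large absolute constant. For $w\le d$, the value $r_{\rm orc}$ is the oracle tuning parameter of TXL up to a constant.

A slope $\kappa$ is *admissible* at $z$ if $\kappa=\mathbf 1\{z>0\}$ for $z\ne0$ and $\kappa\in[0,1]$ for $z=0$. As in TXL, a *gradient* $g$ of $\operatorname{risk}_X$ at $\beta$ has the blocks
$$g_{\theta_j}=\frac{2\gamma_j}{n}\sum_i\big(f_\beta(x_i)-y_i\big)\kappa_{ij}x_i,\qquad g_{\gamma_j}=\frac2n\sum_i\big(f_\beta(x_i)-y_i\big)\kappa_{ij}\theta_j^\top x_i,\tag{2}$$
with $\kappa_{ij}$ admissible at $\theta_j^\top x_i$. Let $\mathcal S_r$ denote entrywise soft-thresholding at level $r$. We call $\beta$ a *$\tau$-approximate stationary point* if some gradient satisfies
$$\|\beta-\mathcal S_r(\beta-g)\|_2\le\tau.\tag{3}$$

Condition (3) is the usual first-order criterion for composite objectives (Ghadimi et al., 2016). For $\tau=0$, it gives the stationary points of TXL. For $\tau>0$, TXL instead ask that the objective value be close to that of an unknown exact stationary point, and they argue in their appendix that small gradients ensure this. We work directly with the condition that an algorithm can check.

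A risk bound also needs some locality, because the zero network is always stationary and can have constant excess risk. TXL have in mind nearly identical weights for the stationary network and the target. We formalize this by calling $\beta$ *$\alpha$-aligned* if
$$\sum_j\left(\frac{|\gamma_j-\gamma_j^*|}{|\gamma_j^*|}+\frac{\|\theta_j-\theta_j^*\|_2}{\|\theta_j^*\|_2}\right)\le\alpha.\tag{4}$$
The sum runs over the active target neurons, that is, those with $\gamma_j^*\theta_j^*\ne0$. All other neurons of $\beta$ must be zero. Finally, we define
$$\omega:=\left(\frac{\min\{1,\tau^2d\}}{n}\right)^{2/5}.$$

**Theorem 1 (Lower Bound for Approximate Stationary Points).** For every $\alpha\in(0,1)$, there is a $c>0$ such that the following holds under Assumption 1, with $n$ large in terms of $\alpha$. Let $d\ge100n$, $w\ge1$, $r\in[r_{\rm orc},c]$, and $\tau\ge0$. There is a one-neuron target with $\|\gamma^*\|_1=\|\Theta^*\|_1=1$ for which, with probability at least $0.99$, some reasonable, $\alpha$-aligned, $\tau$-approximate stationary point $\beta$ satisfies
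$$\operatorname{risk}[\beta]\ge\operatorname{risk}[\beta^*]+c\,(r+\omega).$$

Both networks have a single active neuron, so the orthogonality conditions in TXL's Theorem 3 hold exactly. The next result shows that no aligned example is substantially worse.

**Theorem 2 (Matching Guarantee for Approximate Stationary Points).** There is an absolute constant $\alpha>0$ with the following property. Suppose that Assumption 1 holds and that the active rows of $\Theta^*$ are orthogonal. With probability at least $1-1/n$, for all $r\ge r_{\rm orc}$ and $\tau\ge0$, every reasonable, $\alpha$-aligned, $\tau$-approximate stationary point satisfies
$$\operatorname{risk}[\beta]-\operatorname{risk}[\beta^*]\lesssim r+\tau+\omega.$$

For $d\ge100n$ polynomial in $n$, $r=r_{\rm orc}$, and $\tau\le r$, the two theorems give the following rates up to logarithms.

| Tolerance | Worst excess risk |
|---|---|
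| $\tau\le n^{-1/8}d^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/8}d^{-1/2}\le\tau\le d^{-1/2}$ | $(\tau^2d/n)^{2/5}$ |
| $\tau\ge d^{-1/2}$ | $n^{-2/5}$ |

In particular, no fixed polynomial tolerance $\tau=n^{-A}$ gives a rate better than $n^{-2/5}$ in all polynomial dimensions, and larger tuning parameters do not help. For linear activations, the term $\omega$ is absent (see the end of Appendix A.2).

The exponent has a simple origin. Consider a neuron whose pre-activation has standard deviation $\rho$. Switching off a fraction $\pi$ of the samples near its kink takes a perturbation of Euclidean length about $\rho\sqrt{n\pi^3}$. Weights on irrelevant inputs, with $\ell_1$-norm one and $\ell_2$-norm $d^{-1/2}$, can produce any perturbation of length about one. A selective choice of the samples then shifts the stationary point by about $\pi$. Taking $\pi\approx\rho$ and $n\rho^5\approx1$ gives the excess risk $\rho^2\approx n^{-2/5}$.

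## 3 Statistical limits for the tuning parameter

The tuning parameter is commonly chosen to dominate the *effective noise*, here the gap between empirical and population gradients. Remark 1 of TXL states for ReLU networks that, up to logarithms, every reasonable stationary point satisfies
$$\big|(g-\nabla\operatorname{risk}[\beta])^\top(\beta^*-\beta)\big|\le r_{\rm orc}\|\beta^*-\beta\|_1+\frac{r_{\rm orc}}{2n}.\tag{5}$$
In this section, $g$ is any gradient that satisfies (3) with $\tau=0$, and no alignment is assumed.

**Theorem 3 (Lower Bound for the Effective Noise).** There is an absolute constant $c>0$ with the following property. Suppose that Assumption 1 holds with $d\ge n^2$, $w\ge2$, and the target $\sigma(e_1^\top x)+\sigma(-e_1^\top x)$. Let $r_{\rm orc}\le r\le c\sqrt\varepsilon$. With probability at least $0.99$, some reasonable stationary point $\beta$ satisfies $\|\beta^*-\beta\|_1\le8$ and
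$$\big|(g-\nabla\operatorname{risk}[\beta])^\top(\beta^*-\beta)\big|\ge\frac cr\sqrt{\frac{\log d}{n}}.$$

At $r=r_{\rm orc}$, this lower bound has order $(\log n)^{-3/2}$. In polynomial dimensions, (5) thus fails by a factor of almost $\sqrt n$.

The two target rows are antiparallel. To meet TXL's orthogonality assumption literally, append an input coordinate that is identically zero, which their sub-Gaussian model allows, and give both rows weight one on it.

**Theorem 4 (Matching Guarantee for the Effective Noise).** Suppose that Assumption 1 holds, and let $r\ge r_{\rm orc}$. With probability at least $1-2/n$, every reasonable stationary point satisfies
$$\|g-\nabla\operatorname{risk}[\beta]\|_\infty\lesssim\frac{1}{r\sqrt n}.$$

Hence, up to logarithms, (5) holds for all reasonable targets with $r$ in place of $r_{\rm orc}$ if and only if $r\ge n^{-1/4}$. At that tuning parameter, every reasonable stationary point has $\|\nabla\operatorname{risk}[\beta]\|_\infty\lesssim n^{-1/4}$. This holds at every width and needs no margin condition.

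## 4 Related literature

Closest to our work is Foster et al. (2018). They show that the gradients of a single ReLU do not converge uniformly at a dimension-free rate for worst-case inputs, and they restore convergence under a margin condition. Their lower bound concerns a supremum over all weights. It does not say whether the failure occurs at stationary points, for Gaussian inputs, or in the excess risk. Our theorems address these questions with sharp exponents.

Wang et al. (2026) show that nonsmooth empirical risks can have local minima near strict saddles of the population risk. The points of Theorem 1 lie instead next to the target, where the risk is well curved. Zhang et al. (2020) and Tian & So (2023) study the computational side of nonsmooth stationarity.

Taheri et al. (2021) prove rates of order $n^{-1/2}$ for global optima under scale regularization, and Golestaneh et al. (2024) prove a minimax lower bound of order $\sqrt{\log d/n}$. Our lower bound is polynomially larger because it concerns certificates rather than arbitrary estimators.

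Several of our ingredients are known. The cubic relation between a perturbation budget and the fraction of flipped signs appears in the theory of hyperplane tessellations (Oymak & Recht, 2015; Dirksen et al., 2022). Eliminating the outer weight by rescaling is standard (Neyshabur et al., 2015). Deducing sparsity from first-order conditions comes from lasso theory (Bickel et al., 2009). Local curvature around a target network is studied by Zhong et al. (2017).

## 5 Technical results

**Additional notations.** The design matrix $X$ has rows $x_i^\top$, columns $X_l$, and submatrices $X_{F,T}$. The *pattern* of $\theta$ is the vector $(\mathbf 1\{\theta^\top x_i>0\})_i$. We set $\bar m:=\min\{n,m\log n\}$ and
$$Z(\kappa,h):=\frac1n\sum_iu_i\kappa_i\,h^\top x_i.$$

We use four standard facts.

- **(F1)** For $m\le m'$, the singular values of an $m\times m'$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt{m'}$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).
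- **(F2)** If $\varphi_i$ depends only on the $i$th sample and is $L_i$-Lipschitz, then
$$\mathbb E\sup_h\big|(P_n-P)\big(\varphi(h^\top x)-\varphi(0)\big)\big|\le4\,\mathbb E\sup_h\Big|\frac1n\sum_i\epsilon_iL_ih^\top x_i\Big|$$
for independent random signs $\epsilon_i$ (Ledoux & Talagrand, 1991).
- **(F3)** For a class of sets of VC dimension $V$, it holds that $\mathbb E\sup_A|(P_n-P)\xi\mathbf 1_A|\le C\|\xi\|\sqrt{V/n}$ (van der Vaart & Wellner, 1996).
- **(F4)** Suppose that a class of sets has at most $e^V$ traces on any $2n$ points, with $V\ge1$, and fix $|\xi|\le1$. With probability at least $1-Ce^{-V}$, all its sets satisfy $P_nA\le2PA+CV/n$ and $|(P_n-P)\xi\mathbf 1_A|\le C\sqrt{V/n}$ (Boucheron et al., 2005).

### 5.1 Technical results for the lower bounds

Both constructions start from an extremum of a reduced objective, a minimum in one case and a maximum in the other.

**Lemma 1 (From Extrema to Stationary Points).** Let $S\subset[d]$ and $E\subset[n]$. Suppose that $b\ne0$ is a local minimum or maximum on $\mathbb R^S$ of
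$$G_E(b):=\frac1n\sum_{i\in E}\big(y_i-\sigma(b^\top x_i)\big)^2+2r\sqrt{\|b\|_1},$$
and set $\gamma:=\sqrt{\|b\|_1}$. There are admissible slopes $\kappa_i$, depending only on $b$, $E$, $y$, and the columns in $S$, such that
$$e_i:=\mathbf 1\{i\in E\}\big(\sigma(b^\top x_i)-y_i\big)\kappa_i$$
has the following property. Suppose that $v$ vanishes on $S$ and that

1. $v^\top x_i=0$ for $i\in E$, and $(b+\gamma v)^\top x_i<0$ for $i\notin E$;
2. $2\gamma|X_l^\top e|/n\le r$ for $l\notin S$.

Then, the network with the single nonzero neuron $(\gamma,\,b/\gamma+v)$ is a $\|v\|_2$-approximate stationary point of (1).

### 5.2 Technical results for the upper bounds

**Lemma 2 (Empirical Processes).** With probability at least $1-1/n$, the following statements hold for all $h\in\mathbb R^d$ and $k\ge1$.

(a) We have $\|u\|_n\le2$ and $\|X\|_{\rm op}\le C\sqrt d$. If $|F|=m$, then $\|X_{F,[d]}h\|_2\le C(\sqrt{\bar m}\|h\|_2+\sqrt\ell\|h\|_1)$.

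(b) If $\theta\ne0$ is $k$-sparse and $\eta\ge0$, then $\#\{i:|\theta^\top x_i|\le\eta\}\le C(n\eta/\|\theta\|_2+k\ell)$.

(c) If $\kappa\in[-1,1]^n$ has $m$ nonzero entries, then $|Z(\kappa,h)|\le C(\bar m/n)\|h\|_2+C\varepsilon\|h\|_1$.

(d) If, in addition, $\kappa$ is the difference of the patterns of two $k$-sparse vectors, then $\bar m/n$ in (c) can be replaced by $\sqrt{k\ell(\bar m+k\ell)}/n$.

(e) Networks of any width satisfy $\big|\|f_\beta\|_n^2-\|f_\beta\|^2\big|\lesssim n^{-1/2}\big(\sum_j|\gamma_j|\|\theta_j\|_1\big)^2$.

**Proposition 1 (Noise Along Activation Patterns).** On the event of Lemma 2, let $b\ne0$, and let each $\kappa_i$ be admissible at $b^\top x_i$. Then, for all $h$,
$$|Z(\kappa,h)|\lesssim\Big(\frac{\|b\|_1}{\sqrt n\|b\|_2}\Big)^{2/3}\|h\|_2+\frac{\|h\|_1}{\sqrt n}.\tag{6}$$
If $b'$ is $k$-sparse, $k\ge0$, then also
$$|Z(\kappa,h)|\le C\left(B\varepsilon\sqrt k+B^2\Big(\frac{\sqrt d\|b-b'\|_2}{\sqrt n\|b\|_2}\Big)^{2/3}\right)\|h\|_2+C\varepsilon\|h\|_1.\tag{7}$$

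## 6 Discussion

We have located the limits of the stationary-point approach for shallow ReLU networks. Near an orthogonal target, exact stationary points attain the rate $n^{-1/2}$ envisaged by TXL. Approximate ones are guaranteed to do so only if the tolerance decreases polynomially in the dimension, and otherwise, the sharp rate deteriorates to $n^{-2/5}$. Away from the target, controlling the effective noise takes a tuning parameter of order $n^{-1/4}$.

Our bounds match only up to logarithms. Like those of TXL, they concern all points that meet a first-order condition, and we do not claim that a particular algorithm returns the bad ones. We also leave open whether Theorem 3 holds with orthogonal target rows and isotropic inputs at the same time.

## A Appendix: Proofs for approximate stationary points

In both lower bounds, we turn bounds in expectation into bounds with probability $0.999$ by Markov's inequality. All other events used there have probability $1-o(1)$. Extrema and slopes are selected measurably.

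### A.1 Proof of Theorem 1

We minimize an objective in which selected samples have a shifted kink, and we then reproduce the shift with tiny weights on irrelevant inputs.

Fix a small $a\le\alpha/10$, set $c_1:=a^2/10^5$, and assume $r\le c_1$. The constants $C$ do not depend on $a$. Define
$$\Omega:=\max\{\omega,r/c_1\},\qquad s:=\lceil1/\Omega\rceil,\qquad S:=[s],\qquad\rho:=s^{-1/2}.$$
Then, $\Omega/2\le\rho^2\le\Omega$ and $r\le2c_1\rho^2$. Since $n^{-1/2}=o(r)$, we also have $s=o(\sqrt n)$.

The target has outer weight one and inner weights $b^*:=\mathbf 1_S/s$, so that $\|b^*\|_2=\rho$. For a vector $b$, write $h:=b-b^*$ and $D:=\sigma(b^\top x)-\sigma(b^{*\top}x)$. Since $P[Dx]=h/2$ and $\sigma$ is 1-Lipschitz,
$$\|h\|_2^2/4\le\|D\|^2\le\|h\|_2^2.\tag{8}$$

*Step 1: an auxiliary objective.* Let $\phi$ be the standard normal density. We distinguish two cases.

- Case I ($\Omega=\omega$): let $q\in\mathbb R^S$ be a unit vector orthogonal to $b^*$, and set $\mu:=a\rho/10$ and $\eta:=\pi\rho\mu/\phi(1)\le2a\rho^2$.
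- Case II ($\Omega>\omega$): set $q:=-b^*/\rho$, $\mu:=r/\rho$, and $\eta:=0$.

In both cases, $10\mu\le a\rho$ and $\mu^2\ge c(r+\omega)$. With $I_i:=\mathbf 1\{u_i>1,\ q^\top x_i<0\}$, define
$$M(b):=\frac1n\sum_i\big(y_i-\max\{b^\top x_i,\eta I_i\}\big)^2+2r\sqrt{\|b\|_1}$$
on the ball $\{b\in\mathbb R^S:\|h\|_2\le10\mu\}$. On this ball, $|\|b\|_1-1|\le\|h\|_2/\rho\le a$. We claim that
$$\big|M(b)-M_0-\|D\|^2+\Lambda(h)\big|<\mu^2/64\tag{9}$$
for a number $M_0$ that does not depend on $b$ and a function $\Lambda$ with
$$|\Lambda(h)|\le2\mu\|h\|_2,\qquad\Lambda(tq)\ge\mu t/2\quad\text{for }0\le t\le10\mu.\tag{10}$$

On the relevant range, the $i$th loss is Lipschitz in $b^\top x_i$ with constant $L_i=2|y_i|+4\rho\|x_{iS}\|_2$, and $\mathbb EL_i^2\|x_{iS}\|_2^2\le Cs$. By (F2), replacing the average loss by its expectation costs, apart from an additive constant, at most $C\rho\sqrt{s/n}=C/\sqrt n=o(\mu^2)$.

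In Case II, this proves (9) and (10) with $\Lambda(h):=2r(1-\sqrt{\|b\|_1})$.

In Case I, write $\max\{z,\eta I\}=\sigma(z)+I\varphi(z)$ with $\varphi(z):=\min\{\eta,\sigma(\eta-z)\}$. We use 1. an expansion of the square together with $\mathbb E[u\mathbf 1\{u>1\}]=\phi(1)$ and 2. the Gaussian orthant formula together with $P(0<b^\top x\le\eta)\le C\eta/\rho$ to obtain
$$\begin{aligned}P\big(u-D-I\varphi(b^\top x)\big)^2&=1+\|D\|^2-2\phi(1)\,P\big[\mathbf 1\{q^\top x<0\}\varphi(b^\top x)\big]+O(\rho^3)\\&=1+\|D\|^2-2\phi(1)\eta\Big(\frac14+\frac1{2\pi}\arcsin\frac{q^\top h}{\|b\|_2}\Big)+O(\rho^3).\end{aligned}$$
Here, $\rho^3=o(\mu^2)$, and the penalty is at most $3r\le6c_1\rho^2<\mu^2/128$. Thus, (9) holds with $\Lambda(h):=\mu\rho\arcsin(q^\top h/\|b\|_2)$. This function satisfies (10) because $\|b\|_2\ge0.9\rho$ and $\Lambda(tq)=\mu\rho\arctan(t/\rho)$.

*Step 2: locating the minimizer.* By (8) and (10), the quantity $\|D\|^2-\Lambda(h)$ is

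- at most $-\mu^2/16$ at $h=\mu q/4$;
- at least $-\mu^2/32$ if $\|h\|_2\le\mu/64$;
- at least $5\mu^2$ if $\|h\|_2=10\mu$.

By (9), a minimizer $b$ of $M$ is therefore interior and satisfies $\|h\|_2>\mu/64$. We fix this $b$ and set $\gamma:=\sqrt{\|b\|_1}$, so that $|\gamma-1|\le a$.

*Step 3: deleting samples.* In Case II, we take $E=[n]$ and $v=0$ and go to Step 5. In Case I, let $E$ be the complement of $\{i:I_i=1,\ b^\top x_i\le\eta\}$.

For $i\notin E$, we have $y_i\ge u_i>1>\eta$. The $i$th loss in $M$ is then at most $(y_i-\eta)^2$ near $b$, with equality at $b$. For $i\in E$, the $i$th loss in $M$ equals the original loss near $b$. Hence, for $b'$ near $b$,
$$G_E(b')-G_E(b)\ge M(b')-M(b)\ge0.$$
Thus, $b$ is a local minimum of $G_E$.

*Step 4: realizing the deletion.* Let $\Delta_i:=-2\eta$ if $i\notin E$ and $b^\top x_i\ge0$, and let $\Delta_i:=0$ otherwise. By (F3) for slabs in $\mathbb R^S$, the fraction of nonzero entries of $\Delta$ is at most $C(\eta/\rho+\sqrt{s/n})\le Ca\rho$. Therefore,
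$$\|\Delta\|_2^2\le Ca^3n\rho^5\le Ca^3\min\{1,\tau^2d\}.$$
Fix $\lceil d/4\rceil$ columns outside $S$. By (F1), their smallest singular value is at least $\sqrt d/4$. Hence, some $v$ supported on these columns satisfies $Xv=\Delta/\gamma$ and, for $a$ small enough,
$$\|v\|_2\le\min\{d^{-1/2},\tau\},\qquad\|v\|_1\le1.$$
This $v$ meets the first condition of Lemma 1.

*Step 5: conclusion.* The vector $e$ of Lemma 1 depends only on the noise and on the columns in $S$, and $\|e\|_n\le\|y\|_n+\|Xb\|_n\le C$. Conditionally on these variables, each $X_l^\top e$ with $l\notin S$ is centered Gaussian. A union bound gives
$$\max_{l\notin S}2\gamma|X_l^\top e|/n\le C\varepsilon\le r/3.$$
By Lemma 1, $(\gamma,b/\gamma+v)$ is a $\tau$-approximate stationary point.

Both layers have $\ell_1$-norm at most $3$, so the point is reasonable. Since $\|v\|_2\le d^{-1/2}\le a\rho$, the sum in (4) is at most $5a\le\alpha$. Finally, (8) applied to $b+\gamma v$ bounds the excess risk from below by $\|h\|_2^2/4\ge c(r+\omega)$. ∎

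**Remark 1 (Goldstein Stationarity).** Step 4 can be run on three disjoint blocks of columns. The three resulting points have the same pre-activations and thus share the gradient $g$. On each coordinate outside $S$, the average of their $\ell_1$-subgradients can take any value in $[-1/3,1/3]$, while the corresponding entry of $g$ is at most $r/3$ in size. Zero is, therefore, an average of three subgradients of (1), formed as in (2), at points within distance $2\tau$ of each other. The lower bound thus also applies to Goldstein-type certificates (compare Zhang et al., 2020).

### A.2 Proof of Theorem 2

The proof combines local curvature with Proposition 1. We work on the event of Lemma 2, and sums run over the active target neurons. Set
$$b_j:=|\gamma_j|\theta_j,\qquad b_j^*:=|\gamma_j^*|\theta_j^*,\qquad h_j:=b_j-b_j^*,\qquad H^2:=\sum_j\|h_j\|_2^2.$$
Let $s_j$ be the common sign of $\gamma_j$ and $\gamma_j^*$, and let $\alpha_j$ be the $j$th summand in (4). For $\alpha\le1/8$, we have
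$$\|h_j\|_2\le3\alpha_j\min\{\|b_j\|_2,\|b_j^*\|_2\},\qquad\sum_j\|h_j\|_1\le2B^2,\qquad\sum_j\frac{\|h_j\|_1}{|\gamma_j|}\le3B.\tag{11}$$
The excess risk is $\|D\|^2$ with $D:=f_\beta-f_{\beta^*}$.

*Step 1: curvature.* If $\kappa$ is admissible at $z$, convexity gives
$$0\le\sigma(z+\xi)-\sigma(z)-\kappa\xi\le\sigma(z+\xi)+\sigma(z-\xi)-2\sigma(z)=\sigma(|\xi|-|z|).\tag{12}$$
Moreover, for $\|h\|_2\le\|b\|_2/2$,
$$\big\|\sigma(|h^\top x|-|b^\top x|)\big\|^2\le C\|h\|_2^3/\|b\|_2.\tag{13}$$
Indeed, if $h_\perp$ is the part of $h$ orthogonal to $b$, the function in (13) is at most $\sigma(|h_\perp^\top x|-|b^\top x|/2)$. These two Gaussians are independent, and the density of $b^\top x$ is at most $1/\|b\|_2$.

Let $L^*:=\sum_js_j\mathbf 1\{b_j^{*\top}x>0\}h_j^\top x$. By (11)–(13) and Cauchy–Schwarz, $\|D-L^*\|\le C\sqrt\alpha H$.

Extend the variables $z_j:=b_j^{*\top}x/\|b_j^*\|_2$ to orthonormal coordinates, and let $h_{jl}$ be the coordinates of $h_j$ in this basis. Consider the orthogonal Hermite polynomials $\mathrm{He}_4(z_j)$ and $\mathrm{He}_3(z_j)z_l$ for $l\ne j$. Their inner products with $L^*$ are $-\phi(0)s_jh_{jj}$ and $-\phi(0)s_jh_{jl}$, respectively. Bessel's inequality gives $\|L^*\|\ge cH$. For small $\alpha$, we conclude that
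$$H\le C\|D\|.\tag{14}$$

*Step 2: basic inequality.* Let $L_i:=\sum_js_j\kappa_{ij}h_j^\top x_i$, with the slopes of the gradient in (3). By (12),
$$|L_i-D(x_i)|\le Q(x_i),\qquad Q(x):=\sum_j\sigma(|h_j^\top x|-|b_j^\top x|).$$
The identity in (12) shows that $Q$ is itself a network, with $\sum|\gamma|\|\theta\|_1\le CB^2$. By (13) and (14), $\|Q\|\le\|D\|/2$ for small $\alpha$. Lemma 2(e) then gives
$$2\langle D,L\rangle_n\ge\|D\|_n^2-\|Q\|_n^2\ge\tfrac34\|D\|^2-\tilde O(n^{-1/2}).$$

Write $\theta_j^+:=\mathcal S_r(\theta_j-g_{\theta_j})$ and $v_j:=\theta_j-\theta_j^+$. Then,
$$g_{\theta_j}\in v_j-r\,\partial\|\theta_j^+\|_1,\qquad\sum_j\|v_j\|_2^2\le\tau^2.\tag{15}$$
By (2), (11), and (15),
$$2\langle D-u,L\rangle_n=\sum_jg_{\theta_j}^\top h_j/|\gamma_j|\le3B(r+\tau).$$
With $\Sigma:=\sum_j|Z(\kappa_{\cdot j},h_j)|$, we arrive at
$$\tfrac34\|D\|^2\le2\Sigma+\tilde O(r+\tau).\tag{16}$$

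*Step 3: the dimension-free bound.* We use 1. (6) with $\|b_j\|_2\ge\|h_j\|_2$ and 2. Hölder's inequality to obtain
$$\Sigma\lesssim n^{-1/3}\sum_j\|b_j\|_1^{2/3}\|h_j\|_2^{1/3}+n^{-1/2}\le n^{-1/3}H^{1/3}\Big(\sum_j\|b_j\|_1^{4/5}\Big)^{5/6}+n^{-1/2}.$$
The last sum is at most $\big(\sum_j\sqrt{|\gamma_j|\|\theta_j\|_1}\big)^{8/5}\le B^{8/5}$. Thus, (14) and (16) give $\|D\|^2\lesssim n^{-1/3}\|D\|^{1/3}+r+\tau$, which implies
$$\|D\|^2\lesssim n^{-2/5}+r+\tau.$$

*Step 4: the bound for small tolerances.* Let $k_j$ be the support size of $\theta_j^+$, and set
$$\zeta_j:=B^2\big(\sqrt{d/n}\,|\gamma_j|\|v_j\|_2/\|b_j\|_2\big)^{2/3}.$$
If $k_j\ge1$, test (15) against $\operatorname{sign}(\theta_j^+)/\sqrt{k_j}$. Lemma 2(a) and (7) with $b'=|\gamma_j|\theta_j^+$ give
$$r\sqrt{k_j}\le\|v_j\|_2+C|\gamma_j|\Big(\|D\|_n\big(1+\varepsilon\sqrt{k_j}\big)+B\varepsilon\sqrt{k_j}+\zeta_j\Big).$$
We have $|\gamma_j|\le B$, $\|D\|_n\le CB^2$, and $r\ge\nu B^3\varepsilon$. For large $\nu$, the terms with $\sqrt{k_j}$ can therefore be absorbed on the left. Hence,
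$$B\varepsilon\sqrt{k_j}\le\frac{C}{\nu B^2}\big(\|v_j\|_2+|\gamma_j|\|D\|_n+B\zeta_j\big),$$
which is also true for $k_j=0$. Inserting this bound into (7) and summing yields
$$\Sigma\le\frac C\nu(\tau+\|D\|_n)H+C\sum_j\zeta_j\|h_j\|_2+\tilde O(n^{-1/2}).$$

By (14), Lemma 2(e), and $H\le2B^2$, the first term is at most $\|D\|^2/8+\tilde O(\tau+n^{-1/2})$ for large $\nu$. For the second term, Hölder's inequality gives
$$\sum_j(|\gamma_j|\|v_j\|_2)^{4/5}\le\Big(\sum_j|\gamma_j|^{4/3}\Big)^{3/5}\tau^{4/5}\le(B\tau)^{4/5}.$$
As in Step 3, this implies $\sum_j\zeta_j\|h_j\|_2\lesssim(\tau^2d/n)^{1/3}H^{1/3}$. Now (14) and (16) give
$$\|D\|^2\lesssim(\tau^2d/n)^{2/5}+r+\tau.$$
Steps 3 and 4 together prove the theorem. ∎

For linear activations, $L=D$ and $|\langle u,L\rangle_n|\lesssim n^{-1/2}$. Step 2 alone then gives $\|D\|^2\lesssim r+\tau$.

## B Appendix: Proofs for the tuning parameter

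### B.1 Proof of Theorem 3

We select irrelevant inputs that are spuriously correlated with the first input, and we maximize the objective over a small neuron supported on them. Set
$$k:=\lceil r^{-2}\rceil\le n,\qquad\delta:=\varepsilon\sqrt k,\qquad\iota:=\sqrt{k/n}+r+\delta^2.$$
Then, $\delta\ge\varepsilon/r$ and $\delta=o(1)$. The ratio $\iota/\delta\le\ell^{-1/2}+r^2/\varepsilon+\delta$ is as small as we like once $n$ is large and the constant in $r\le c\sqrt\varepsilon$ is small.

*Step 1: selecting inputs.* Let $W:=X_1-\mathbf 1$ and $t_l:=X_l^\top W/\|W\|_2^2$ for $l\ge2$. Given $X_1$, the $t_l$ are independent $\mathcal N(0,\|W\|_2^{-2})$. Let $T$ index the $k$ largest of them. Since $k\le\sqrt d$, with high probability,
$$n\le\|W\|_2^2\le3n,\qquad\max_l|t_l|\le C\varepsilon,\qquad\min_{l\in T}t_l\ge c\varepsilon.$$

Let $t_l'$ be conditionally independent copies of the $t_l$, and set $X_l':=X_l-(t_l-t_l')W$. This resamples the only component of $X_l$ that was used in the selection. Thus, $(X_1,X_T',u)$ has independent standard Gaussian entries. Also, $\|t_T'\|_2\le C\sqrt{k/n}$.

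For $b$ supported on $S:=\{1\}\cup T$, define
$$A:=(t_T-t_T')^\top b_T,\qquad p:=b_1+A,\qquad R:=\|b_T\|_2,\qquad N:=\sqrt{p^2+R^2}.$$
Then,
$$Xb=pX_1+X_T'b_T-A\mathbf 1,\qquad|A|\le C\delta R.\tag{17}$$
If $b_T$ has equal positive entries, then $A\ge c\delta R$.

*Step 2: an interior maximum.* For independent standard Gaussians $z,\xi$, let
$$\psi(p,R,A):=\mathbb E\big[|z|\,\sigma(pz+R\xi-A)\big].$$
By (17), (F2), and homogeneity, $|P_n[y\,\sigma(b^\top x)]-\psi|\le CN\sqrt{k/n}$. By (F1), $\|Xb\|_n\le CN$. Hence, on the compact set $\{N\le5r\}$,
$$G(b):=G_{[n]}(b)-G_{[n]}(0)=2r\sqrt{\|b\|_1}-2\psi(p,R,A)+O(\iota r).\tag{18}$$

The function $\psi$ is convex in $A$, with slope $-1/\sqrt{2\pi}$ at $A=0$. Moreover, $\psi(p,R,0)\ge N/\pi$, since $\mathbb E|zz'|\ge2/\pi$ for jointly Gaussian standard variables $z,z'$. Together with a Taylor expansion at $p=0$, this gives
$$\psi(p,R,A)\ge\frac N\pi-\frac A{\sqrt{2\pi}},\qquad\psi(0,R,A)=\frac R\pi-\frac A{\sqrt{2\pi}}+O\Big(\frac{A^2}R\Big).$$
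Since $\|b\|_1\le|p|+|A|+\sqrt kR\le(1/r+3)N$, we obtain
$$G(b)\le2\sqrt{rN}-2N/\pi+\sqrt{2/\pi}\,A+O(\iota r).\tag{19}$$

The function $2\sqrt{rN}-2N/\pi$ has its unique maximum $\pi r/2$ at $N=\pi^2r/4$. Consider the vector with $p=0$, $R=\pi^2r/4$, and equal positive entries on $T$. It has $\|b\|_1\ge R/r$, so (18) gives $G\ge\pi r/2+c\delta r$ there.

Now let $b$ maximize $G$ on $\{N\le5r\}$. Comparison with (19), where $|A|=o(r)$, shows that
$$A\ge c\delta r,\qquad N=(\pi^2/4+o(1))\,r.$$
In particular, $b$ is an interior maximum. Also, $\gamma:=\sqrt{\|b\|_1}\in[1/2,2]$, where the lower bound follows from (18) and $\psi\ge0$.

*Step 3: stationarity.* Apply Lemma 1 with $E=[n]$ and $v=0$; then $\|e\|_n\le C$. For $l\notin S$, the vector $X_l-t_lW$ is standard Gaussian on $W^\perp$ conditionally on everything used so far. Since $|t_l|\le C\varepsilon$, a union bound gives
$$\max_{l\notin S}2\gamma|X_l^\top e|/n\le C\varepsilon\le r.$$
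The network $\beta$ with first neuron $(\gamma,b/\gamma)$ and all other neurons zero is thus stationary. It is reasonable, and $\|\beta^*-\beta\|_1\le8$.

*Step 4: the population gradient.* Define
$$\Gamma(p,R,A):=\mathbb E\big[|z|z\,\mathbf 1\{pz+R\xi>A\}\big]=\tfrac12\operatorname{sign}(p)\,\mathbb E\big[z^2\mathbf 1\{|R\xi-A|<|pz|\}\big].$$
Restricting the last expectation to $|z|\ge1$ shows that $|\Gamma|\ge c|p|/N$ whenever $|A|\le R$.

Stationarity in the first input coordinate and $\|Xb\|_n\le Cr$ give $|n^{-1}\sum_iy_i\kappa_ix_{i1}|\le Cr$. By (17) and (F3) for affine halfspaces in $\mathbb R^{k+1}$, this average is within $C\sqrt{k/n}$ of $\Gamma(p,R,A)$. Fractional slopes cause no difficulty here. Almost surely, the samples on any hyperplane are affinely independent, so $\kappa$ is a convex combination of the patterns of arbitrarily close halfspaces.

Therefore, $|p|\le C\iota r\le A/2$, and $b_1=p-A$ lies between $-C\delta r$ and $-c\delta r$. Since $\|b\|_2\le Cr$,
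$$\frac{\partial\operatorname{risk}}{\partial\theta_{11}}[\beta]=2\gamma\big(b_1/2-\Gamma(b_1,R,0)\big)\ge c\delta.$$

All other contributions to $(g-\nabla\operatorname{risk}[\beta])^\top(\beta^*-\beta)$ are $O(r)$:

- We have $\|g\|_\infty\le r$.
- Both $\partial\operatorname{risk}/\partial\gamma_1$ and $\nabla\operatorname{risk}[\beta]^\top\beta=4P[(f_\beta-y)f_\beta]$ are $O(\|b\|_2)$.
- The gradients of the zero neurons vanish.

The inner product thus has size at least $c\delta-Cr\ge c'\varepsilon/r$. ∎

### B.2 Proof of Theorem 4

Stationarity forces every row to be sparse, which limits the number of patterns. We work on the event of Lemma 2.

If $\theta_j=0$, stationarity forces $\gamma_j=0$, and both gradients vanish on that neuron. Otherwise, let $k_j$ be the support size of $\theta_j$, and test $g_{\theta_j}$ against $\operatorname{sign}(\theta_j)/\sqrt{k_j}$. Lemma 2(a) and $\|f_\beta-y\|_n\le CB^2$ give
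$$r\sqrt{k_j}\le CB^3\big(1+\varepsilon\sqrt{k_j}\big).$$
For large $\nu$, it follows that $k_j\le k:=\lfloor CB^6/r^2\rfloor\le n$. We can assume $k\ge1$.

Now write $f_\beta(x)=\sum_{j,l}\gamma_j\theta_{jl}x_l\mathbf 1\{\theta_j^\top x>0\}$. Apart from samples on a kink, each entry of $g-\nabla\operatorname{risk}[\beta]$ is a linear combination, with total weight at most $CB^3$, of terms
$$(P_n-P)[\xi x_l\mathbf 1_A].$$
Here, $\xi$ is $y$ or an input coordinate, and $A$ is an intersection of two halfspaces with $k$-sparse normals. These sets have at most $e^{Ck\ell}$ traces on $2n$ points.

Truncate to $\|x\|_\infty,|u|\le C\sqrt\ell$. With probability at least $1-1/(2n)$, this changes no sample, and it changes expectations by $\tilde O(1/n)$. The multipliers $\xi x_l$ are then $\tilde O(1)$. By (F4) and a union bound over $(\xi,l)$, all the terms are $\tilde O(\sqrt{k/n})$ with probability at least $1-1/(2n)$.

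By Lemma 2(b), each nonzero neuron has at most $Ck\ell$ samples on its kink. They contribute $\tilde O(k/n)$. The total is $\tilde O(\sqrt{k/n})=\tilde O(1/(r\sqrt n))$. ∎

## C Appendix: Proofs of the technical results

### C.1 Proof of Lemma 1

At a local extremum of a locally Lipschitz function, zero is a Clarke subgradient. The sum and chain rules (Clarke, 1983, Section 2.3) give admissible slopes and $z\in\partial\|b\|_1$ with
$$2\gamma X_l^\top e/n=-rz_l\qquad\text{for }l\in S.$$
Multiplying by $b_l/\gamma^2$ and summing gives $2e^\top Xb/(n\gamma)=-r$.

By the first condition, the network $\beta$ with neuron $(\gamma,b/\gamma+v)$ has the gradient $g_\theta=2\gamma X^\top e/n$. Since $e^\top Xv=0$, it also has $g_\gamma=-r$. Let $\beta^0$ be the network with neuron $(\gamma,b/\gamma)$. Together with the second condition, these identities say that $\beta^0=\mathcal S_r(\beta^0-g)$.

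For fixed $g$, the map $\beta\mapsto\beta-\mathcal S_r(\beta-g)$ is 1-Lipschitz. The residual at $\beta$ is thus at most $\|\beta-\beta^0\|_2=\|v\|_2$. ∎

### C.2 Proof of Lemma 2

With large enough constants, the events below fail with total probability at most $1/n$.

*Claim (a).* There are at most $e^{\bar m}$ row sets of size $m$ and $e^{k\ell}$ column sets of size $k$. By (F1) and a union bound,
$$\|X_{F,T}\|_{\rm op}\le C\big(\sqrt{\bar m}+\sqrt{k\ell}\big)\qquad\text{for }|F|=m,\ |T|=k.\tag{20}$$
Sorting the entries of $h$ into blocks of size $k$ writes $h$ as a sum of $k$-sparse vectors $h^{(1)},h^{(2)},\dots$ with
$$\sum_t\|h^{(t)}\|_2\le\|h\|_2+\|h\|_1/\sqrt k.\tag{21}$$
Taking $k=\lceil\bar m/\ell\rceil$ proves the last part of (a). The other parts, and $\|u\|_\infty\le CB$, follow from (F1) and Gaussian tails.

*Claim (b).* Slabs with $k$-sparse normals have at most $e^{Ck\ell}$ traces on $2n$ points, and the slab in question has probability at most $\eta/\|\theta\|_2$. Apply (F4) and a union bound over $k$.

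*Claim (c).* On the support $F$ of $\kappa$, we have $\|u_F\|_2\le C\sqrt{\bar m}$. Apply Cauchy–Schwarz and (a).

*Claim (d).* Condition on $X$. There are at most $e^{Ck\ell}$ choices of $\kappa$ and of a set $T$ of $k$ columns. For all choices simultaneously, the projection of $u$ onto the column space of $\operatorname{diag}(\kappa)X_{[n],T}$ has norm at most $C\sqrt{k\ell}$. By (20),
$$|Z(\kappa,h)|\le C\sqrt{k\ell(\bar m+k\ell)}/n$$
for all $k$-sparse unit vectors $h$. If $k\ell\le n$, the claim follows from (21). Otherwise, it follows from (c).

*Claim (e).* By bilinearity, it suffices to bound $(P_n-P)[\sigma(a^\top x)\sigma(b^\top x)]$ over $\|a\|_1,\|b\|_1\le1$. Truncate to $\|x\|_\infty\le C\sqrt\ell$ as in Appendix B.2, and write the product as a difference of two squares. Symmetrization and contraction, first for the square and then for $\sigma$, bound the expected supremum by $C\ell^{3/2}/\sqrt n$. The bounded-differences inequality adds at most $C\ell B/\sqrt n$. ∎

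### C.3 Proof of Proposition 1

We compare $\kappa$ with the patterns of sparse vectors. Normalize $\|b\|_2=1$.

*Bound (6).* Let $t:=\|b\|_1\ge1$. If $t\ge\sqrt n$, Lemma 2(c) suffices. Otherwise, let $b^k$ keep the $k$ largest entries of $b$ in absolute value, and let $\chi^k$ be its pattern. We claim that $\kappa$ and $\chi^k$ differ on
$$m_k\lesssim nt/\sqrt k+k$$
samples.

This is trivial if $t/\sqrt k>1/2$. Otherwise, $\|b-b^k\|_2\le t/\sqrt k$ and $\|b^k\|_2\ge1/2$. By Lemma 2(a), fewer than $k$ samples satisfy $|(b-b^k)^\top x_i|>\eta:=Ct\sqrt{\ell/k}$. Every other disagreement has $|b^{k\top}x_i|\le\eta$, and Lemma 2(b) proves the claim.

Let $K$ be the smallest power of two that is at least $(nt)^{2/3}$. For $k\le K$, we have $m_k+k\lesssim nt/\sqrt k$. Decompose
$$\kappa=\chi^1+\sum_{k=1,2,4,\dots,K/2}(\chi^{2k}-\chi^k)+(\kappa-\chi^K).$$
Apply Lemma 2(d) to all terms but the last, viewing $\chi^1$ as a difference with the zero pattern. Each coefficient of $\|h\|_2$ is
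$$\lesssim\frac{\sqrt{nt\sqrt k}}{n}\lesssim t^{2/3}n^{-1/3}.$$
For the last term, Lemma 2(c) gives the coefficient $\tilde O(m_K/n)\lesssim t^{2/3}n^{-1/3}$. There are $O(\log n)$ terms, which proves (6).

*Bound (7).* Let $\mu:=\sqrt{d/n}\,\|b-b'\|_2$. If $\mu\ge1/2$ or $k\ell\ge n$, Lemma 2(c) suffices. Otherwise, $\|b'\|_2\ge1/2$, and Lemma 2(a) gives $\|X(b-b')\|_2^2\le Cn\mu^2$. Thus, at most $Cn\mu^{2/3}$ samples satisfy $|(b-b')^\top x_i|>\mu^{2/3}$.

By Lemma 2(b), $\kappa$ then differs from the pattern $\chi$ of $b'$ on $m\le C(n\mu^{2/3}+k\ell)$ samples. Therefore,
$$\bar m/n\le CB^2\mu^{2/3}+C\min\{1,B^2k\varepsilon^2\}\le CB^2\mu^{2/3}+CB\varepsilon\sqrt k.$$
Applying Lemma 2(c) to $\kappa-\chi$ and Lemma 2(d) to $\chi$ proves (7). ∎
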